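\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Po}{\mathsf P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Hel}{\mathsf H}

\title{The Minimax Risk of Heterogeneous Treatment Effect Estimation\\ up to Constant Factors, for All H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a heterogeneous treatment effect (HTE) when the two covariate densities are unknown and only their ratio is bounded. Gao and Han treated H\"older smoothness at most one, up to logarithmic factors, with a lower bound in which the regression functions may depend on the realized design. We determine the minimax risk up to constant factors for all smoothness parameters, jointly in the sample size, the density ratio and the noise level. The only exception is a logarithmic gap at two critical smoothness relations when the noise is very small. Our lower bound holds for regression functions fixed before sampling, so the ordinary and the design-conditional minimax risks have the same order. Its main ingredient is a prior that hides each close pair of observations behind a rare and highly concentrated design.
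\end{abstract}

\section{Introduction and Main Results}
The effect of a treatment is often a simpler function of the covariates than the outcome itself. In an observational study this simplicity can be exploited only if treated individuals can be compared with similar controls. We determine how accurate such comparisons can be in the random design model of Gao and Han \cite{GH}. There are $n$ controls and $n$ treated individuals, with outcomes
\[
Y_i^0=\mu_0(X_i^0)+\varepsilon_i^0,\qquad Y_i^1=\mu_0(X_i^1)+\tau(X_i^1)+\varepsilon_i^1 .
\]
The target is the HTE $\tau$. Let $\calH_d(\beta)$ be the H\"older ball on $[0,1]^d$ of a fixed radius $L$: derivatives of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

\begin{assumption}[Smoothness]\label{a1}
$\mu_0\in\calH_d(\beta_\mu)$ and $\tau\in\calH_d(\beta_\tau)$, where $0<\beta_\mu\le\beta_\tau$.
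\end{assumption}
\begin{assumption}[Covariates]
The two groups are independent i.i.d.\ samples from unknown densities $g_0,g_1$ on $[0,1]^d$ with $g_0\le\kappa g_1$ and $g_1\le\kappa g_0$.
\end{assumption}
\begin{assumption}[Noise]\label{a3}
Given the covariates, the errors are independent and centered, with variances at most $\sigma^2$.
\end{assumption}

There are two natural minimax risks:
\[
R=\inf_{\hat\tau}\sup_{g_0,g_1}\sup_{\mu_0,\tau}\E\|\hat\tau-\tau\|_{L_1(g_0)},\qquad
\bar R=\inf_{\hat\tau}\sup_{g_0,g_1}\E\sup_{\mu_0,\tau}\E\big[\|\hat\tau-\tau\|_{L_1(g_0)}\,\big|\,X^0,X^1\big].
\]
The suprema also range over the noise laws, and $R\le\bar R$. For $\beta_\tau\le1$, Theorem 2 of \cite{GH} states, up to polylogarithmic factors, the rate
\begin{equation}\label{old}
\Big(\frac{\kappa}{n^2}\Big)^{\frac1{d/\beta_\mu+d/\beta_\tau}}+\Big(\frac{\kappa\sigma^2}{n^2}\Big)^{\frac1{2+d/\beta_\mu+d/\beta_\tau}}+\Big(\frac{\kappa\sigma^2}{n}\Big)^{\frac{\beta_\tau}{2\beta_\tau+d}}.
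\end{equation}
The lower bound there chooses $(\mu_0,\tau)$ after the design is drawn, so it concerns $\bar R$. Section 5 of \cite{GH} leaves open both higher smoothness and the effect of this conditioning.

To state our result, put $b=\beta_\mu\vee1$, $d_\mu=d/(\beta_\mu\wedge1)$, $d_\tau=d/\beta_\tau$, and
\[
\epsilon_1=\Big(\frac\kappa n\Big)^{\frac1{d_\tau}},\quad
\epsilon_2=\Big(\frac{\kappa\sigma^2}n\Big)^{\frac1{2+d_\tau}},\quad
\epsilon_3=\Big(\frac\kappa{n^{1+b}}\Big)^{\frac1{d_\mu+d_\tau}},\quad
\epsilon_4=\Big(\frac{\kappa\sigma^2}{n^{1+b}}\Big)^{\frac1{2+d_\mu+d_\tau}},
\]
\[
\psi=1\wedge\Big(\frac\kappa n+\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4\Big).
\]
Call the parameters \emph{critical} if $\sigma^2<\kappa/n$, $\beta_\tau>1$, and either $d_\tau=1$ or $d_\mu+d_\tau=1+b$.

\begin{theorem}[Random design]\label{main}
Fix $\kappa_0>1$. Under Assumptions \ref{a1}--\ref{a3}, for all $\kappa_0\le\kappa\le n$ and $\sigma>0$,
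\[
c\,\psi\le R\le\bar R\le C\,\psi,
\]
except that for critical parameters $C(\kappa/n)\log(en/\kappa)$ is added to the last bound. The constants $c,C>0$ depend only on $(d,L,\beta_\mu,\beta_\tau,\kappa_0)$.
\end{theorem}

Theorem \ref{main} goes beyond \eqref{old} in three ways. First, it covers all smoothness parameters with no logarithmic or $n^{o(1)}$ slack, outside the critical case. For fixed $\kappa>1$, fixed $\sigma>0$ and $\beta_\mu\ge1$, it reads
\begin{equation}\label{fixed}
R\asymp n^{-\frac{\beta_\tau}{2\beta_\tau+d}}+n^{-\frac{\beta_\mu+1}{d+2+d/\beta_\tau}}.
\end{equation}
Second, it shows that $R\asymp\bar R$. The risk that conditions on the pooled covariates but not on the assignments lies between these two, so it also has order $\psi$. Third, when $\beta_\tau\le1$ it removes every logarithm from \eqref{old} and adds the term $\epsilon_1$. This term is needed for large $\kappa$ and small $\sigma$. For instance, the risk is bounded away from zero at $\kappa=n$.

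Our lower bound uses Gaussian noise and functions supported inside the cube. The theorem therefore also holds with the conventions of \cite{GH} on the noise and the H\"older ball.

\subsection{Related works}
Kennedy, Balakrishnan, Robins and Wasserman \cite{KBRW} found the pointwise minimax rate with a H\"older propensity score, and Liu and Neykov \cite{LN} found the $L_2$ and $L_\infty$ rates. Their upper bounds need the covariate distribution to be known or accurately estimable.

The closest result is that of Hou and Li \cite{HL}. They consider pointwise loss, a H\"older propensity score, fixed overlap and noise bounds, and a rough density bounded above and below. Their exponent tends to the one in \eqref{fixed} as the propensity smoothness tends to zero, so this exponent is not new. Their lower bound loses a factor $n^{-\omega}$, for arbitrary $\omega>0$. Our contribution is the order of the risk itself, under overlap alone and uniformly in $(n,\kappa,\sigma)$.

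Several ideas come from earlier work. Contrasts that join a close pair with more distant interpolation points appear in \cite{DMRW,HL}. Randomizing a rough design together with the regression function, so that low-order likelihood terms cancel, is an idea of Aronow and Lopatto \cite{AL} from variance estimation. Priors that correlate the propensity with the baseline go back to \cite{RTLV}, and designs carried by the flat tops of bumps are used in \cite{KBRW}. Our estimator is an optimal linear estimator in the sense of Donoho \cite{D}; see \cite{AK} for average effects. Its analysis uses maximum-volume bases, as in \cite{AwK}.

\subsection{Notations}
We write $\beta=\beta_\mu$ and $m=n/\kappa$, and $P_0$ is the law with density $g_0$. Constants $c,C$ may change between occurrences and never depend on $(n,\kappa,\sigma)$. The total mass of a measure $\lambda$ is $|\lambda|$, the uniform law on $[0,1]^d$ is $\Leb$, and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

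\subsection{Organization}
Section \ref{s2} presents the estimator and the lower bound, and Section \ref{s3} discusses limitations. The appendices contain the proofs.

\section{Random Design}\label{s2}
\subsection{Estimator Construction}
Let $Y\in\mathbb R^{2n}$ collect the outcomes, and let $\mathbf m(\mu_0,\tau)$ be its mean given the covariates. At a query point $x$, set $\hat\tau(x)=w^\top Y$, where $w$ attains
\begin{equation}\label{omega}
\omega(x)=\min_{w}\Big\{\sup_{\mu_0,\tau}\big|\tau(x)-w^\top\mathbf m(\mu_0,\tau)\big|+\sigma\|w\|_2\Big\}.
\end{equation}
The estimator uses neither $\kappa$ nor the densities. Its conditional mean absolute error at $x$ is at most $\omega(x)$.

\begin{theorem}\label{upper}
For an independent $X\sim P_0$, we have $\E\,\omega(X)\le C\psi$, with the additional term $C(\kappa/n)\log(en/\kappa)$ for critical parameters.
\end{theorem}

The proof shows that good weights exist. A \emph{$u$-contrast} is a combination $Y_j^1-\sum_iw_iY_i^0$ with at most $C_\star$ nonzero weights, all in $[-1,1]$, such that
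\[
\Big|\mu(X_j^1)-\sum_iw_i\mu(X_i^0)\Big|\le C_\star u\qquad\text{for all }\mu\in\calH_d(\beta).
\]
Here $C_\star$ is a fixed large constant. We call $X_j^1$ the \emph{anchor}, and call contrasts \emph{disjoint} if they share no observation. Define
\[
T(u,K,h)=\frac Km+\Big(\frac{Kh^{db}}{m\,n^b\,u^{d_\mu}}\Big)^{\frac1{1+b}}.
\]

\begin{lemma}\label{match}
Let $u>0$ and $K\ge1$. Let $S$ be a fixed subset of a cube of side $h$ in $[0,1]^d$, with $P_0(S)\ge C\,T(u,K,h)$. With probability at least $1-3e^{-K}$, there are at least $K$ disjoint $u$-contrasts anchored in $S$.
\end{lemma}

\begin{lemma}\label{tail}
For $0<u\le1$, we have $\Prob(\omega(X)>Cu)\le C\,T\big(u,\,u^{-d_\tau}(1+\sigma^2/u^2),\,1\big)$.
\end{lemma}

\subsection{Minimax Lower Bound}
\begin{theorem}\label{lower}
For $\kappa_0\le\kappa\le n$ and $\mathcal N(0,\sigma^2)$ noise, $R\ge c\psi$.
\end{theorem}

The proof reduces to a single cell that contains a bounded expected number of observations. After rescaling, the cell is a cube $\mathcal X$ whose side depends only on $(d,\beta)$. A marked point is a pair $(x,a)\in\mathcal X\times\{0,1\}$, where $a=1$ means treated. Fix $\theta>1$, and let $0<q\le1$. An intensity $\lambda$ on marked points is \emph{admissible} if
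\[
|\lambda|\le4\theta\qquad\text{and}\qquad \theta^{-1}q\,\lambda(\cdot,0)\le\lambda(\cdot,1)\le\theta q\,\lambda(\cdot,0).
\]
Given $(\lambda,f,t)$, we observe a Poisson process with intensity $\lambda$. At each of its points we also observe an independent response with law $\mathcal N(f(x)+t\eta a,\varsigma^2)$.

\begin{lemma}\label{cell}
For all $\eta,\varsigma>0$ there are a probability measure $\nu_*$ and priors $\pi_t$, $t=\pm1$, on pairs $(\lambda,f)$ with the following properties. The intensity $\lambda$ is admissible and absolutely continuous, and $\lambda(\cdot,0)=\nu_*$ with probability at least $c$. The function $f$ is supported in the interior of $\mathcal X$ and has $\beta$-H\"older norm at most $C$. The laws $\mathbf P_t$ of the observations satisfy
\[
\Hel^2(\mathbf P_1,\mathbf P_{-1})\le Cq\Big(1\wedge\frac{\eta^2}{\varsigma^2}\Big)\times
\begin{cases}1\wedge\eta^{d_\mu},&\beta\le d,\\ 1,&\beta>d.\end{cases}
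\]
The constants depend only on $(d,\beta,\theta)$.
\end{lemma}

Here is the idea for $1<\beta\le d$. A smooth $f$ can absorb the shift $\eta$ at a treated point unless, roughly, another point lies within distance $\eta$. This event has probability of order $q\eta^d$. The absorbing function depends on the design, however, and a prior can imitate that dependence only through the intensity.

Imitating it to accuracy polynomial in $1/y$ will cost a factor $y^{o(1)}$. Taking $y=1/\eta$ throughout would therefore lose an unbounded factor. Instead, we treat pairs at distance about $\eta y$ with separate, rarely chosen intensities that concentrate near the pair. These pairs have probability about $(\eta y)^d$, so accuracy polynomial in $1/y$ is enough for them. Their total cost is $\eta^dy^{-c}$, which is summable over dyadic $y$.

\section{Further Discussions}\label{s3}
For critical parameters we do not know whether the extra logarithm is needed. The gap is absent whenever $\sigma^2\ge\kappa/n$, and in particular for a fixed noise level.

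For $\beta_\mu>1$ our least favorable densities vanish on some sets and are very large on others, as the model of \cite{GH} allows. We make no claim about the exact order when the densities are also bounded above and below. Finally, the estimator uses $(\beta_\mu,\beta_\tau,L,\sigma)$, and we do not address adaptation or efficient computation.

\appendix
\section{Auxiliary Lemmas}
\begin{lemma}[Sign patterns \cite{W,PR}]\label{warren}
Given $M$ real polynomials of degree at most $k$ on $\mathbb R^d$, their vector of signs takes at most $C_{k,d}M^d$ values in $\{-1,0,1\}^M$.
\end{lemma}

\begin{lemma}[Extension \cite{M}]\label{ext}
For $\beta\le1$, a real $\beta$-H\"older function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same H\"older constant and the same supremum norm.
\end{lemma}

We also use standard facts about $\Hel^2$. It is jointly convex and subadditive over products, and $\mathrm{TV}^2\le\Hel^2\le2\,\mathrm{TV}$. Suppose a path $(\mathbf P_t)_{|t|\le1}$ is absolutely continuous in total variation and satisfies $|\dot{\mathbf P}_t\Psi|^2\le I\,\mathbf P_t\Psi^2$ for all bounded $\Psi$. Then its Fisher information is at most $I$, and $\Hel^2(\mathbf P_1,\mathbf P_{-1})\le I$.

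A \emph{cardinal function} of a point in a configuration is a smooth function that equals one at that point and zero at all the others.

\begin{lemma}\label{card}
Let $d\ge2$, let $B\ge1$ be an integer, and put $c_0=1/(8B)$. Add the origin to a Poisson process of fixed constant intensity on $\mathbb R^d$, and let $\delta$ be its distance to the nearest point. The origin has a cardinal function $F_*$, determined by the points in the unit ball and supported there, such that
\[
\E\big[\|F_*\|_{C^B}^{d+c_0};\ \delta\ge r\big]\le Cr^{-c_0},\qquad 0<r\le1.
\]
\end{lemma}
\begin{proof}
Let $\varrho$ be the minimum of $1$ and the distance to the $2B$-th nearest point. Since $\Prob(\varrho\le u)\le Cu^{2Bd}$, we have $\E\varrho^{-B(d+c_0)}<\infty$. Given $\varrho$ and the number $k<2B$ of points in the open ball of radius $\varrho$, these points are independent and uniform. Let their distances be $\varrho t_1\le\dots\le\varrho t_k$.

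Multiply a smooth bump of radius $\varrho$ by one affine factor for each point, equal to one at the origin and zero at that point. This gives a cardinal function of norm at most $C\varrho^{-B}\prod_it_i^{-1}$. If $k\ge2$, let $A$ be the angle between the two nearest points. The line through them is at distance at least $\varrho t_1\sin(A)/2$ from the origin, so their two factors may be replaced by one that vanishes on this line. Let $F_*$ be the better choice. The norm bound improves by the factor $1\wedge(2t_2/\sin A)$.

The angle is independent of the distances, and $\E(\sin A)^{-1/2}<\infty$. So the $(d+c_0)$-th power of this factor has conditional mean at most $C\sqrt{t_2}\le C\prod_{i\ge2}t_i^{2c_0}$. The distances have joint density at most $C\prod_it_i^{d-1}$, and $\delta\ge r$ forces $t_1\ge r$. The expectation is thus at most
\[
C+C\sum_{1\le k<2B}\int_r^1t^{-1-c_0}dt\,\Big(\int_0^1t^{c_0-1}dt\Big)^{k-1}\le Cr^{-c_0}.\qedhere
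\]
\end{proof}

\section{Proof of Main Theorems}
Theorem \ref{main} follows from Theorems \ref{upper} and \ref{lower}.

\subsection{Proof of Theorem \ref{upper}}
Taking $w=0$ shows $\omega\le L$. By Lemma \ref{tail},
\[
\E\,\omega(X)\le C\sum_{i=1}^4\int_0^1 1\wedge(\epsilon_i/u)^{p_i}\,du,\qquad
(p_i)=\Big(d_\tau,\ 2+d_\tau,\ \frac{d_\mu+d_\tau}{1+b},\ \frac{2+d_\mu+d_\tau}{1+b}\Big).
\]
The $i$-th integral is $O(\epsilon_i)$ if $p_i>1$, and $O(\epsilon_i^{p_i})$ if $p_i<1$. If $p_i=1$ and $\epsilon_i\le1$, it equals $\epsilon_i\log(e/\epsilon_i)$. Note that $\epsilon_1^{p_1}=1/m$, $\epsilon_3^{p_3}\le1/m$ and $p_2>1$. If $\beta\le d$, then also $p_4>1$. If $\beta>d$, the weighted AM--GM inequality gives $T(u,K,1)\le2K/m+u^{-d/\beta}/n$, so the third and fourth integrals may be replaced by $C/n$.

Hence $\E\,\omega(X)\le C\psi$, plus $C\log(em)/m$ if $p_1=1$ or $p_3=1$. When $\sigma^2\ge1/m$, this extra term is at most $C(1\wedge\epsilon_2)$. The only noncritical case left is $d=\beta_\tau=1$.

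In that case assume $\psi<1$ and put $K=1+\sigma^2/\psi^2$. Then $K/m\le2\psi$ and $K/(mn)\le2\psi^{1+1/\beta}$. For $j\ge1$, let $I_j(x)$ be the interval of points whose $P_0$-quantile level is within $C'j\psi$ of that of $x$, where $C'$ is large. Its length $h_j(x)$ satisfies $\int h_j\,dP_0\le2C'j\psi$. With $u=\psi+h_j(x)$ we have $u^{1/\beta}\ge\psi^{1/\beta-1}h_j(x)$, and so $T(u,jK,h_j(x))\le4j\psi$.

If $C'j\psi\le1$, Lemma \ref{match} gives at least $K$ disjoint $u$-contrasts anchored in $I_j(x)$, with probability at least $1-3e^{-j}$. Averaging them shows $\omega(x)\le C(j\psi+h_j(x))$. If $C'j\psi>1$, this inequality always holds. Therefore
\[
\E\,\omega(X)\le C\sum_{j\ge1}e^{-j}\Big(j\psi+\int h_j\,dP_0\Big)\le C\psi.\qquad\qed
\]

\subsection{Proof of Theorem \ref{lower}}
Let $\epsilon=1\wedge\max_i\epsilon_i$, omitting $\epsilon_3,\epsilon_4$ if $\beta>d$. The omission is harmless, since $\epsilon_3\le\epsilon_1\vee n^{-\beta/d}$ and $\epsilon_4\le\epsilon_2\vee n^{-\beta/d}$. We show that $R\ge c\epsilon$ and $R\ge c\kappa/n$. Take $\theta=\sqrt{\kappa_0}$ and $q=\kappa_0/\kappa$.

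\emph{The prior.} Place $\asymp\epsilon^{-d_\tau}$ disjoint smooth bumps of width $\asymp\epsilon^{1/\beta_\tau}$ in $[1/4,3/4]^d$, each equal to one on a central cube. Let $\tau$ be $c\epsilon$ times their sum, with independent uniform signs. In each central cube place $\lceil c'n\epsilon^{d_\tau}\rceil$ disjoint cells of side $cn^{-1/d}$, where $c'\le1$ is chosen below. They fit because $n\epsilon^{d_\tau}\ge1$, and there are $\asymp n$ cells in total.

In each cell independently, draw $(\lambda,f)$ from the prior $\pi_t$ of Lemma \ref{cell}, where $t$ is the sign of the bump and $\eta=\epsilon n^{\beta/d}$. Let $\mu_0$ be $cn^{-\beta/d}$ times the rescaled $f$ on that cell, and zero outside the cells. For small $c$, Assumption \ref{a1} holds, and the rescaled noise level satisfies $\eta/\varsigma\le\epsilon/\sigma$.

Add to both groups the same uniform intensity of mass $C'n$ on $[0,1/8]^d$, and let $g_0,g_1$ be the normalized intensities. For large $C'$, the two total masses have ratio in $[1/\theta,\theta]$. On the cells $g_1/g_0$ then lies in $[q/\theta^2,q\theta^2]\subset[1/\kappa,\kappa]$, so the overlap condition holds everywhere.

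Except with probability $2e^{-cC'n}$, the Poisson experiment contains $n$ i.i.d.\ observations from each group. Estimators may be clipped to $[-L,L]$, and the Bayes risks found below are at least $c/(C'n)$. For large $C'$, it therefore suffices to work in the Poisson experiment.

\emph{The Bayes risk.} We follow Assouad's method. Fix one cell and the signs of all other bumps. Compare the laws of the data outside this cell under the two signs of its bump. By Lemma \ref{cell}, their squared Hellinger distance is at most
\[
Cc'\,m\epsilon^{d_\tau}\,(1\wedge n^b\epsilon^{d_\mu})\,(1\wedge\epsilon^2/\sigma^2)\le Cc',
\]
with the middle factor omitted if $\beta>d$. The inequality holds because the product after $Cc'$ is a minimum of increasing functions of $\epsilon$, the $i$-th of which equals one at $\epsilon_i$. Choose $c'$ so that the total variation distance is at most $1/2$.

Under either sign, with probability at least $c$, the chosen cell has control intensity $\nu_*$ and contains no observation. Given the signs, this event is independent of the other cells. On it, the cell has $P_0$-mass at least $c/(C'n)$, and the estimator depends only on the data outside the cell. The two possible values of $\tau$ on the cell differ by $2c\epsilon$. So the cell contributes at least $c\epsilon/(C'n)$ to the Bayes risk. Summing over cells gives $R\ge c\epsilon$.

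Finally, use one bump of constant height and width, with only $\lceil c'\kappa\rceil$ cells. Each cell contributes at most $Cq$ to $\Hel^2$, and the same argument gives $R\ge c\kappa/n$.\qed

\section{Proof of Main Lemmas}
\subsection{Proof of Lemma \ref{match}}
Let $\phi$ be the vector of the $D$ monomials of degree less than $\beta$. We first prove a local statement. Let $\nu$ be any law on a cube of side $r$, and let $0<\eta\le1$. Draw a treated point $X$ and controls $X',X_1,\dots,X_{2D}$ independently from $\nu$. We claim that they yield an $r^\beta\eta^{\beta\wedge1}$-contrast with probability at least $c\eta^d$.

Among finitely many vectors, choose a basis of their span with maximum volume. By Cramer's rule, all the vectors have coordinates in $[-1,1]$ in this basis. Apply this to $\phi(X),\phi(X_1),\dots,\phi(X_{2D})$, breaking ties at random. By exchangeability, $X$ is not chosen with probability at least $1/2$.

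Next choose a maximum-volume basis $(\phi(X_i))_{i\in I}$ from $X_1,\dots,X_{2D}$ alone. Extending its coordinate functionals linearly gives polynomials $l_i(x)$ of degree less than $\beta$. Let $A$ be the set of $x$ in the cube with
\[
\phi(x)=\sum_{i\in I}l_i(x)\phi(X_i)\qquad\text{and}\qquad\max_i|l_i(x)|\le D.
\]
The previous paragraph shows $\E\nu(A)\ge1/2$. Apply Lemma \ref{warren} to the $l_i$ and to the coordinates divided by $r$, shifted by multiples of $\eta$. It splits $A$ into at most $C\eta^{-d}$ parts, on each of which all these functions oscillate by at most $\eta$. By Cauchy--Schwarz, $X$ and $X'$ fall in the same part with probability at least $c\eta^d\,\E\nu(A)^2\ge c\eta^d/4$. In that case
\[
\mu(X)-\mu(X')-\sum_{i\in I}\big(l_i(X)-l_i(X')\big)\mu(X_i)
\]
vanishes for polynomials $\mu$ of degree less than $\beta$. The Taylor remainder of $\mu\in\calH_d(\beta)$ is $O(r^\beta)$ on the cube, and it changes by $O(r^\beta\eta^{\beta\wedge1})$ between $X$ and $X'$. This proves the claim.

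Now put $p=P_0(S)$. The hypothesis gives $n\ge np\ge CK$. Except with probability $2e^{-cn}\le2e^{-K}$, the two samples contain independent Poisson processes with intensities $nP_0/2$ and $mP_0/2$. The second is obtained by thinning, since $g_1\ge g_0/\kappa$.

Cut the cube of side $h$ into at most $np/2$ cubes of side $r\le Ch(np)^{-1/d}$. Within each, cut $S$ into pieces of $P_0$-mass $1/n$ and discard the remainder. At least $np/2$ pieces are left. Take $\eta=1\wedge(u/r^\beta)^{1/(\beta\wedge1)}$. Each piece has at least one treated point and $2D+1$ controls with probability at least $c/\kappa$. So the pieces independently yield $u$-contrasts, with expected number at least
\[
c\,mp\,\eta^d\ge c\,mp\,\big(1\wedge u^{d_\mu}(np/h^d)^b\big)\ge8K.
\]
The Chernoff bound completes the proof.\qed

\subsection{Proof of Lemma \ref{tail}}
The set of pairs $(\tau(x),\mathbf m(\mu_0,\tau))$ is compact, convex and symmetric. The minimax theorem applied to \eqref{omega} gives
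\[
\omega(x)=\max\{\tau(x):\|\mathbf m(\mu_0,\tau)\|_2\le\sigma\}.
\]
Put $k=\lfloor\sigma^2/u^2\rfloor+1$. A $u$-contrast applied to $\mathbf m$ equals $\tau$ at its anchor, up to $C_\star u$. Hence, if $\|\mathbf m\|_2\le\sigma$, fewer than $k$ members of any disjoint family have $|\tau|>Cu$ at their anchor.

Partition $[0,1]^d$ into cubes of side $h=1/\lceil u^{-1/\beta_\tau}\rceil$, and fix one cube $Q$. Now let $\phi$ be the vector of the $D$ monomials of degree less than $\beta_\tau$. Split each group into $D$ batches of size $\lfloor n/D\rfloor$; the case $n<D$ is trivial. We build $2k$ chains of anchors, with batch $i$ supplying the $i$-th anchor of every chain.

Each chain starts with $Q_0=Q$. Given its anchors $x_1,\dots,x_{i-1}$, let $\Delta_i(x)$ be the distance from $\phi(x)$ to the span of $\phi(x_1),\dots,\phi(x_{i-1})$. Consider the $u$-contrasts in batch $i$ that are anchored in $Q_{i-1}$ and disjoint from those already chosen for $Q$. Choose one whose anchor $x_i$ maximizes $\Delta_i$, and set
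\[
Q_i=\{x\in Q_{i-1}:\Delta_i(x)\le\Delta_i(x_i)\}.
\]
If there is no such contrast, set $Q_i=\dots=Q_D=\emptyset$.

The set $Q_{i-1}\setminus Q_i$ contains no available anchor. It therefore anchors at most $Ck$ disjoint contrasts from batch $i$. If its mass exceeds $p$, it contains the smallest set of the form $\{x\in Q_{i-1}:\Delta_i(x)\ge v\}$ with mass at least $p$. That set is determined by the earlier batches. By Lemma \ref{match}, for all $j\ge1$,
\[
\Prob\big(P_0(Q_{i-1}\setminus Q_i)>Cj\,T(u,k,h)\big)\le3e^{-j}.
\]
Thus $\E P_0(Q\setminus Q_D)\le CT(u,k,h)$ for each chain. Sum over cubes and apply Markov's inequality. Except with probability $Ch^{-d}T(u,k,h)=CT(u,kh^{-d},1)$, the point $X$ lies in $Q_D$ for at least $k$ chains of its cube.

For $x\in Q_D$, we can write $\phi(x)=\sum_iv_i\phi(x_i)$ using only indices with $\Delta_i(x_i)>0$. Since $x$ and all later anchors lie in $Q_i$, back substitution gives $|v_i|\le1+\sum_{j>i}|v_j|$, and hence $\sum_i|v_i|\le2^D$. Taylor's theorem now gives $|\tau(x)|\le2^D\max_i|\tau(x_i)|+Cu$. If $\|\mathbf m\|_2\le\sigma$, one of the $k$ chains has $|\tau|\le Cu$ at all its anchors. So $\omega(X)\le Cu$.\qed

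\subsection{Proof of Lemma \ref{cell} for $\beta\le1$ and for $\beta>d$}
Taking $f=0$ and $\lambda(dx,a)=q^a\Leb(dx)$ gives $\Hel^2\le Cq(1\wedge\eta^2/\varsigma^2)$. This settles $\beta>d$, and allows us to assume in the other cases that $\eta$ is small.

Let $\beta\le1$. Put $\delta=\eta^{1/\beta}$ and choose $J$ with $2^J\asymp1/\delta$. A block of level $0$ is a cube of side $\delta$. A block of level $\ell$ consists of $2^d$ blocks of level $\ell-1$ in a cubic array, with gaps $\delta\ell^{1/\beta}$. A block of level $J$ has diameter $O(1)$. Let $\nu_*$ be uniform on one such block.

\emph{The prior.} Fix an integer $K\ge2$ with $\theta^K>2^d$. For $z\in\mathbb Z$, put $p(z)=\theta^{-|z|}$ and $\ell(z)=\lfloor|z|/K\rfloor$, and let $S_\ell=\sum_{\ell(z)\le\ell}p(z)$. Define a law $\Pi_\ell$ for an integer field $Z$ on a block of level $\ell$ as follows. For each $z$ with $\ell(z)=\ell$, \emph{stop} and set $Z\equiv z$ with probability $p(z)/S_\ell$. With the remaining probability $S_{\ell-1}/S_\ell$, fill the sub-blocks independently from $\Pi_{\ell-1}$.

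The field is symmetric, and $\Prob(Z(x)=z)=p(z)/S_\ell$ whenever $\ell(z)\le\ell$. If the smallest block containing two points has level $\ell$, then their values are equal or both less than $K\ell$ in modulus. By Lemma \ref{ext} and a cutoff, $\eta Z$ extends to a compactly supported function of bounded $\beta$-H\"older norm.

Set $f=t\eta Z$, $\lambda(\cdot,0)=\nu_*$ and $\lambda(\cdot,1)=q\,r(Z)\nu_*$, where $r(z)=p(z+1)/p(z)\in\{\theta^{-1},\theta\}$. Give $Z$ the law proportional to $e^{|\lambda|}\Pi_J$, which is at most $C\Pi_J$. The design has the same law for both signs. Given the design, $Z$ has law proportional to
\begin{equation}\label{post}
\Pi_J(dZ)\prod_{x\text{ treated}}r(Z(x)).
\end{equation}
The response means are $t\eta V$, where $V$ has the entries $Z(x)+a$.

\emph{A coupling.} We couple two fields $Z,Z'$ with law \eqref{post}, starting from the top block.
\begin{itemize}
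\item In a block with no treated point, take $Z'=-Z$.
\item In a block with at least two treated points, use the same stopping decision and value for both fields. If they do not stop, pass to the sub-blocks.
\item In a block of level $\ell$ with one treated point $x$, the value $z=Z(x)$ has law proportional to $p(z+1)$ on $|z|<K(\ell+1)$. Set $Z'(x)=z$ for the two largest values of $z$, and $Z'(x)=-z-2$ otherwise. This preserves the law. Take $Z'=-Z$ outside the block of level $\ell(z)\vee\ell(Z'(x))$ containing $x$. This is possible because, given either value at $x$, the blocks branching off above that level carry independent symmetric fields.
\end{itemize}
For a treated point $x$, let $\ell_x=\ell(Z(x))$. Let $N_x$ count the other observations in its block of level $(\ell_x+1)\wedge J$. Every nonzero entry of $V+V'$ occurs either at one of these other observations, or at a treated $x$ with $N_x\ge1$ or $\ell_x=J$. Its size is at most $C(1+\ell_x)$. Therefore
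\[
\E\|V+V'\|_2^2\le C\,\E\sum_{x\text{ treated}}(1+\ell_x)^2\big(N_x+\mathbf 1\{\ell_x=J\}\big)
\le Cq\sum_{\ell\le J}\theta^{-K\ell}(1+\ell)^22^{d(\ell-J)}\le Cq\eta^{d/\beta}.
\]
By convexity, $\Hel^2\le C\,\E[1\wedge\eta^2\|V+V'\|_2^2/\varsigma^2]$. Since $V+V'$ has integer entries, the result follows.\qed

\subsection{Proof of Lemma \ref{cell} for $1<\beta\le d$}
Here $d\ge2$ and $\eta$ is small. Take $\mathcal X=[-2,3]^d$ and $B=\lceil\beta\rceil+2d+2$, and let $\|F\|$ be the $C^B$ norm on $\mathcal X$. All intensities will live on $[-1,2]^d$. We allow singular ones until the last step.

For a measure $\nu$, put $\bar\nu(dx,a)=q^a\nu(dx)$. A configuration is a finite multiset of marked points, and $N$ denotes its size. We regard product measures as measures on configurations, so the Poisson law is $\Po_\lambda=e^{-|\lambda|}\sum_k\lambda^{\otimes k}/k!$. Let $\mathsf Q$ be a signed measure on configurations, and let $v$ assign a number to each point of each configuration. The \emph{flow} $[\mathsf Q,v]$ is the linear functional
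\[
\Psi\longmapsto\int\sum_{z\in\mathbf z}v(z,\mathbf z)\Psi(z,\mathbf z)\,\mathsf Q(d\mathbf z).
\]
Let $y_0$ be a large fixed power of two, and put $J(y)=\lceil\log y/\sqrt{\log\log y}\,\rceil$ for $y\ge y_0$. For every fixed $C$,
\begin{equation}\label{J}
C^{J(y)}=y^{o(1)},\qquad\sum_{k>J(y)}C^k/k!=O(y^{-C}).
\end{equation}
All $o(1)$ terms refer to $y\to\infty$ and are uniform in $(\eta,q,\varsigma)$.

\paragraph{Step 1: moves.}
A \emph{move} consists of:
\begin{itemize}
\item a parameter $y\ge y_0$ and an integer $1\le k\le J(y)$;
\item measures $\nu_1,\dots,\nu_k$ of mass at most one, and functions $\varphi_i(x,a)\in[-1,1]$ with $\varphi_1(\cdot,0)=0$;
\item a smooth $F$ and a \emph{gain} $g\in[y^{-3d},1]$, with $\eta\|F\|\le g$ and $|F|\le y^2$ on the supports of the $\nu_i$.
\end{itemize}
Put $\mathsf Q=\frac1{k!}\bigotimes_i\varphi_i\bar\nu_i$. Call a configuration \emph{crowded} if it has more than $J=J(y)$ points, at least one of them treated. We claim that there are finitely many admissible intensities $\lambda_j\le\frac2k\sum_i\bar\nu_i$, the \emph{children} of the move, and real numbers $\gamma_j$ with
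\begin{equation}\label{move}
\sum_j|\gamma_j|\le C_*^{J},\qquad\sum_j\gamma_j\Po_{\lambda_j}=\mathsf Q\quad\text{off the crowded configurations}.
\end{equation}

To see this, let $\theta'=(\theta-1)/(\theta+1)$. For $u\in\{0,1/J,\dots,1\}$ and signs $\varepsilon\in\{\pm1\}^k$, the intensity
\[
\lambda_{u,\varepsilon}=\frac uk\sum_i(1+\theta'\varepsilon_i\varphi_i)\bar\nu_i
\]
is admissible. Lagrange interpolation gives weights $w_u$ with $\sum_u|w_u|\le(4e)^J$ and $\sum_uw_uu^l=\mathbf 1\{l=k\}$ for $0\le l\le J$. Consider
\[
\frac{(k/\theta')^k}{k!}\sum_uw_u\,2^{-k}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_k\;e^{|\lambda_{u,\varepsilon}|}\Po_{\lambda_{u,\varepsilon}}.
\]
Among sizes at most $J$, only size $k$ survives the sum over $u$. The average over signs then leaves exactly $\mathsf Q$. On configurations with no treated point, $e^{|\lambda_{u,\varepsilon}|}\Po_{\lambda_{u,\varepsilon}}$ does not depend on $\varepsilon_1$, so the sum vanishes there. This proves \eqref{move}.

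\paragraph{Step 2: from plans to priors.}
A \emph{plan} for $\lambda$ is a finite measure $\alpha$ on moves, together with a \emph{coverage} $\chi\in[0,1]$ for each treated point of each configuration, such that
\begin{equation}\label{plan}
\int[\mathsf Q,F]\,d\alpha=[\Po_\lambda,a\chi],\qquad\int g\,C_*^{J(y)}\,d\alpha\le C.
\end{equation}
We also require that every point with $\chi>0$ has a cardinal function of norm at most $1/\eta$. Put
\[
U(\lambda)=q^{-1}\E_\lambda\big[N\cdot\#\{\text{treated points with }\chi<1\}\big].
\]
The \emph{empty plan} has $\alpha=0$ and $\chi=0$. For every plan $U(\lambda)\le C$.

Suppose plans are assigned to $\overline\Leb$, to its children, and so on. Define $W_0=1$ and
\begin{equation}\label{rec}
W_{\ell+1}(\lambda)=U(\lambda)+\int\Big(g\sum_j|\gamma_j|\,W_\ell(\lambda_j)+y^{-4d}\Big)d\alpha.
\end{equation}
Then $W_\ell\le C$ for each fixed $\ell$. We claim that for each fixed $\ell$ there are priors as in Lemma \ref{cell}, apart from absolute continuity, with
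\begin{equation}\label{goal}
\Hel^2(\mathbf P_1,\mathbf P_{-1})\le Cq\,W_\ell(\overline\Leb)\,(1\wedge\eta^2/\varsigma^2).
\end{equation}

\emph{The random function.} Multiply the real Fourier basis of $\mathcal X$ by a fixed cutoff, and scale the function of frequency $\mathbf k$ by $C(1+|\mathbf k|)^{-\lceil\beta\rceil-d-1}$. This gives functions $e_1,e_2,\dots$ with summable $\beta$-H\"older norms. By the choice of $B$, every smooth $F$ equals $\sum_p\hat F_pe_p$ on $[-1,2]^d$, with $\|\hat F\|_1\le\|F\|$. We take $f=\sum_p\xi_pe_p$ with bounded random coefficients.

Fix smooth probability densities $\rho_0,\dots,\rho_\ell$ on $\mathbb R$, with $\rho_i$ positive exactly on $(-i-1,i+1)$. There is $C_0\ge1$ such that $|\rho_i^{(l)}|\le C_0\rho_{i'}$ whenever $i<i'$ and $0\le l\le\ell$.

\emph{The tree.} We build a tree of depth $\ell$, with a weight measure $\Omega$ on its nodes. The root has intensity $\overline\Leb$ and weight one. A successor $v'$ of a node $v$ is specified by a move in the plan of $\lambda_v$, a child index $j$ and a coordinate $p$. It has intensity $\lambda_j$, and its weight and a coefficient $b_{v'}$ are
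\[
\Omega(dv')=3C_0\,g\,|\gamma_j|\,\frac{|\hat F_p|}{\|\hat F\|_1}\,d\alpha\;\Omega(dv),\qquad
b_{v'}=\operatorname{sign}(\gamma_j\hat F_p)\,\frac{\eta\|\hat F\|_1}{3C_0\,g}.
\]
Nodes of depth $\ell$ use the empty plan. By \eqref{plan}, $1\le|\Omega|\le C$.

Let $\bar\rho_v=\bigotimes_p\rho_{n_p}$, where $n_p$ counts the occurrences of $p$ on the path to $v$. For $|t|\le1$, put $\rho_{v,t}=\bar\rho_v$ at the root, and
\[
\rho_{v',t}=\bar\rho_{v'}+b_{v'}\int_0^t\partial_{\xi_p}\rho_{v,t'}\,dt'.
\]
Each of these measures differs from $\rho_0^{\otimes\infty}$ in at most $\ell$ coordinates. Expand the recursion. The term coming from the $l$-th ancestor of $v$ is at most $3^{-l}\bar\rho_v$ in modulus, because $|b_{v'}|\le1/(3C_0)$ and every differentiated coordinate has its index raised. These terms integrate to zero. So $\rho_{v,t}$ is a probability measure between $\bar\rho_v/2$ and $3\bar\rho_v/2$. It also satisfies $\rho_{v,t}\le3C_0\rho_{v',t}$, and its first derivatives in $t$ and in each $\xi_p$ have total variation at most $C$.

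The prior $\pi_t$ draws $v$ from $\Omega/|\Omega|$, sets $\lambda=\lambda_v$, and draws $\xi$ from $\rho_{v,t}$. It selects the root with probability at least $c$.

\emph{The cancellation.} Let $\Phi$ be the Gaussian density of the responses given the configuration, $\xi$ and $t$. Let $D_u\Phi$ be its derivative when the mean at each point moves with velocity $u$. Then $\partial_t\Phi=\eta D_a\Phi$ and $\sum_p\hat F_p\partial_{\xi_p}\Phi=D_F\Phi$.

Differentiate $\mathbf P_t$ in $t$, and integrate the terms $\partial_t\rho_{v',t}$ by parts in $\xi_p$. Since $b_{v'}\Omega(dv')=\eta\gamma_j\hat F_p\,d\alpha\,\Omega(dv)$, equations \eqref{move} and \eqref{plan} give
\begin{equation}\label{dot}
\dot{\mathbf P}_t=\frac\eta{|\Omega|}\int\Omega(dv)\int\rho_{v,t}(d\xi)
\Big[\Po_{\lambda_v}D_{a(1-\chi)}\Phi-\int\sum_j\gamma_j\mathbf 1_{\rm crowded}\,\Po_{\lambda_j}D_F\Phi\,d\alpha\Big].
\end{equation}
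We bound this in two ways.

First, $\int(D_u\Phi)^2/\Phi=\|u\|_2^2/\varsigma^2$. Apply Cauchy--Schwarz to $\dot{\mathbf P}_t\Psi$. Compare the first term of \eqref{dot} with the part of $\mathbf P_t$ coming from $v$. Compare the second with the parts coming from the successors of $v$, using $\rho_{v,t}\le3C_0\rho_{v',t}$. The Fisher information is then at most
\[
\frac{C\eta^2}{\varsigma^2}\int\Big[qU(\lambda_v)+\int\frac{y^4}g\sum_j|\gamma_j|\,\E_{\lambda_j}[N\mathbf 1_{\rm crowded}]\,d\alpha\Big]\Omega(dv).
\]
A crowded configuration contains a treated point. So by \eqref{J}, the integrand against $\alpha$ is at most $Cqy^{-4d}$. By \eqref{rec}, the display is at most $CqW_\ell(\overline\Leb)\,\eta^2/\varsigma^2$.

Second, we bound the total variation of the integral of \eqref{dot} over $t$. Integration by parts in $\xi$ shows that $\int D_F\Phi\,d\rho_{v,t}$ has $L_1$ norm at most $C\|F\|$. So the second term again contributes at most $Cqy^{-4d}$ per unit of $\alpha$. The first term vanishes unless some treated point has $\chi<1$. On such a configuration, write
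\[
\eta D_{a(1-\chi)}\Phi=\partial_t\Phi-D_{\tilde F}\Phi,
\]
where $\tilde F$ is a combination of cardinal functions with $\|\tilde F\|\le N$. Integrating by parts in $t$ and in $\xi$, respectively, bounds the two pieces by $C$ and $CN$. Thus $\mathrm{TV}(\mathbf P_1,\mathbf P_{-1})\le CqW_\ell(\overline\Leb)$. The two bounds prove \eqref{goal}.

It remains to find plans with $W_\ell(\overline\Leb)\le C\eta^d$ for some fixed $\ell$.

\paragraph{Step 3: two sources of moves.}
Suppose $\lambda\le2\bar\nu$ with $|\nu|\le2$. Our coverages depend only on positions. We write $x_1$ for the treated point under consideration and $x_2,\dots,x_k$ for the other points. Then
\begin{equation}\label{U}
U(\lambda)\le\sum_{k\ge1}\frac{C^k}{k!}\,\nu^{\otimes k}(\chi<1).
\end{equation}
The size-$k$ part of $[\Po_\lambda,a\chi]$ is obtained from the measure $e^{-|\lambda|}a_1\chi\,\lambda^{\otimes k}/(k-1)!$ on ordered tuples, by using any cardinal function of $x_1$ as the velocity. We decompose such flows in two ways. In both, the density of $\lambda$ and the factor $a_1$ go into the functions $\varphi_i$, at the cost of a factor $C^k$ in the mass of $\alpha$.

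\emph{Atomic moves.} On a set $A$ of position tuples, any coverage can be produced by taking $\nu_i=\delta_{x_i}$, letting $F$ be a cardinal function of $x_1$, and integrating over $A$. Here $F$ takes only the values $0$ and $1$ on the supports. The mass of $\alpha$ is at most $C^k\nu^{\otimes k}(A)$. We give the children the empty plan, so they have $W_\ell\le C$.

\emph{Fourier moves.} A \emph{scale} is a number $s=2^j\eta$ with $j\in\mathbb Z$. Fix a smooth $\zeta\ge0$ that vanishes outside $\{1/2<|v|<2\}$ and satisfies $\sum_s\zeta(v/s)=1$ for $v\ne0$. Put
\[
\Lambda_s(x;x_1,x_2)=\zeta\Big(\frac{x_1-x_2}s\Big)\frac{(x-x_2)\cdot(x_1-x_2)}{|x_1-x_2|^2}.
\]
As a function of $x$, this is affine, equals $\zeta((x_1-x_2)/s)$ at $x_1$, and vanishes at $x_2$. Suppose $|x_2-z|\le r$. Write $x-x_2=(x-z)-(x_2-z)$, and apply Fourier inversion to the smooth compactly supported function $\zeta(v)v/|v|^2$. This expresses $\Lambda_s$ as a mixture, of total mass at most $C$, of real products
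\begin{equation}\label{four}
u_1(x_1)\,u_2(x_2)\,l(x),\qquad|u_1|,|u_2|\le1,\qquad l(x)=(x-z)_j/s\ \text{ or }\ l(x)=r/s.
\end{equation}
The factors $u_i$ go into the $\varphi_i$, and $l$ becomes a factor of $F$.

We will also use the following estimate. Let $G=\prod_ir_i^{-1}$, with at most $J(y)$ independent factors satisfying $\Prob(r_i\le r)\le Cr^d$. For each fixed $0<\upsilon<d$, \eqref{J} gives $\E G^{d-\upsilon}\le y^{o(1)}$. Hence, for fixed $0<\iota<1$,
\begin{equation}\label{G}
\Prob(G>y^{1-\iota})\le y^{-d+\iota d+o(1)},\qquad\E[G^d;\,G\le y]\le y^{o(1)}.
\end{equation}
From now on, fix
\[
c_0=\frac1{8B},\qquad c_1=\frac{c_0}{4(d+1)},\qquad\vartheta=\frac1{7dB},\qquad\iota=\frac{c_1\vartheta}{2d}.
\]
Let $y_*$ be the largest power of two not exceeding $\eta^{-\vartheta}$, and put $s_*=\eta y_*$.

\paragraph{Step 4: plans for concentrated intensities.}
Let $y_0\le y\le y_*$, $s=\eta y$ and $z\in[0,1]^d$. A \emph{face of radius $r\le1$} is one of the $2d$ faces of the cube $z+[-r,r]^d$. Take at most $J(y)$ faces, whose radii satisfy $G=\prod_ir_i^{-1}\le y$. In particular, every $r_i\ge1/y$.

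Let $H$ be the product, over these faces, of the affine function that vanishes on the face and equals one at $z$. Then $\|H\|\le y^{o(1)}G$. Let $\calB$ be the ball of radius $(2+\sqrt d)s$ about $z$. Since $\eta y^2J(y)$ is small, $1/2\le H\le2$ on $\calB$, and $\calB$ is at distance at least $1/(2y)$ from the faces.

Let $\nu_\calB$ be uniform on $\calB$ with mass $y^{-d}$. Let $\nu_\calF$ be the average of the uniform laws on the faces, or zero if there are no faces. Call an admissible $\lambda\le2(\bar\nu_\calB+\bar\nu_\calF)$ \emph{concentrated}. We construct plans for which, for each fixed $\ell\ge\ell_0=\lceil12d^2/\iota\rceil$,
\begin{equation}\label{conc}
W_\ell(\lambda)\le G^d\,y^{-3d+\iota/2+o(1)}.
\end{equation}
All moves in this step have parameter $y$, and only sizes $k\le J(y)$ are covered.

\emph{A treated point in $\calB$.} If $x_1$ is alone in $\calB$, cover it fully with the cardinal function $H(x)/H(x_1)$. If $\calB$ contains exactly one other point $x_2$, use the velocity
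\[
\frac{H(x)}{H(x_1)}\sum_{s'\ge\eta Gy^{\iota/(2d)}}\Lambda_{s'}(x;x_1,x_2),
\]
whose value at $x_1$ is the coverage. Only $O(\log y)$ scales contribute. Apply \eqref{four} with $r=Cs$, and put $1/(2H(x_1))$ into $\varphi_1$. This gives moves of total mass $y^{o(1)}$, with each $\nu_i\in\{\nu_\calB,\nu_\calF\}$ and $F=H$ or $F=Hl$. These functions vanish on the faces and are $O(y)$ on $\calB$. They satisfy $\eta\|F\|\le y^{-\iota/(2d)+o(1)}$, so we may take $g=y^{-\iota/(3d)}$. The children are concentrated, with the same ball and faces.

A point in $\calB$ is not fully covered only if $k>J(y)$, or $\calB$ contains at least three points, or its partner is within distance $2\eta Gy^{\iota/(2d)}$. By \eqref{U}, these cases contribute at most
\[
Cy^{-3d}+Cy^{-2d}\big(Gy^{\iota/(2d)}/y\big)^d\le CG^dy^{-3d+\iota/2}.
\]

\emph{A treated point on a face.} Put $r=y^{-3d-1}$. If no other point is within distance $r$ of $x_1$, cover $x_1$ fully by an atomic move whose $F$ is a bump of radius $r$. By the choice of $\vartheta$, we have $\eta\|F\|\le C\eta r^{-B}\le y^{-3d}$, so we take $g=y^{-3d}$. These moves contribute at most $y^{-3d+o(1)}$ to \eqref{rec}. A ball of radius $r$ about $x_1$ misses $\calB$ and has $\nu_\calF$-mass at most $(Cry)^{d-1}\le Cy^{-3d}$. So the remaining points on faces contribute at most $Cy^{-3d}$ to $U$.

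Taking suprema over concentrated intensities with this ball and these faces, we obtain
\[
\sup W_{\ell+1}\le G^dy^{-3d+\iota/2+o(1)}+y^{-\iota/(4d)}\sup W_\ell.
\]
Iterating $\ell_0$ or more times proves \eqref{conc}.

\paragraph{Step 5: plans for regular intensities.}
Call an admissible $\lambda\le2\,\overline\Leb$ \emph{regular}. Its plan has three parts.

\emph{(a) Separated points.} Use the parameter $y=1/\eta$. For $k\le J(y)$, use the velocity
\[
\sum\prod_{i=2}^k\Lambda_{s_i}(x;x_1,x_i),\qquad\text{summed over scales with all }s_i>s_*\text{ and }\prod_is_i\ge\eta^{1-\iota}.
\]
It vanishes at $x_2,\dots,x_k$. Call its value at $x_1$ the coverage $\chi_{\rm a}$. Only scales $s_i\le C$ contribute. For every fixed $\upsilon>0$, the number of terms is at most
\[
\sum_{s_2,\dots,s_k\le C}\Big(y\prod_is_i\Big)^\upsilon\le C_\upsilon^k\,y^\upsilon,
\]
so it is $y^{o(1)}$. Apply \eqref{four} to each factor, with $z=0$ and $r=\sqrt d$. This gives moves of total mass $y^{o(1)}$, with $\nu_i=\Leb$ and $\|F\|\le y^{1-\iota+o(1)}$. Take $g=\eta^{\iota/2}$. The children are regular. The contribution to the integral in \eqref{rec} is at most
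\[
\eta^d+\eta^{\iota/3}\sup_{\rm regular}W_\ell.
\]

\emph{(b) Close pairs.} For each power of two $y\in[y_0,y_*]$, put $s=\eta y$. Partition $[0,1]^d$ into $O(s^{-d})$ cubes of side at most $s$, and let $z$ be the center of the cube containing $x_1$. Let $2\le k\le J(y)$. Choose a partner among the other points and label it $x_2$. Each $x_i$ with $i\ge3$ lies on a face of radius $\|x_i-z\|_\infty$, and these faces define $G$ and $H$. If $G\le y^{1-\iota}$, use the velocity
\[
\frac{H(x)}{H(x_1)}\,\Lambda_s(x;x_1,x_2).
\]
It vanishes at all points except $x_1$. Its value at $x_1$, summed over partners and over $y$, is the coverage $\chi_{\rm b}$.

To obtain moves, write Lebesgue measure on $z+[-1,1]^d$ as $2^d$ times a mixture of uniform laws on faces. In this mixture the radius has density $d\,r^{d-1}$ on $(0,1]$. Do this for each $i\ge3$, and let $\nu_i$ be the uniform law on the chosen face. Given the faces, $H$ is a fixed function. Take $\nu_1=\nu_2=\nu_\calB$ and apply \eqref{four} with $r=Cs$. Then $F=Hl$ vanishes on the faces and is bounded on $\calB$. We may use the parameter $y$ and a gain $g=y^{o(1)}G/y$ in $[1/y,1]$. The children are concentrated.

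On $\calB$ we have $\lambda\le Cs^dy^d\bar\nu_\calB$. After summing over the cubes, the mass of $\alpha$ per unit probability of the faces is at most
\[
C^ks^{-d}(s^dy^d)^2\le\eta^dy^{3d+o(1)}.
\]
By \eqref{conc} and \eqref{G}, for $\ell\ge\ell_0$ these moves contribute to \eqref{rec} at most
\[
\eta^dy^{3d+o(1)}\Big(\max_{k\le J(y)}\E\Big[\frac Gy\,G^dy^{-3d+\iota/2};\ G\le y^{1-\iota}\Big]+y^{-4d}\Big)\le\eta^dy^{-\iota/2+o(1)}.
\]
The sum over $y$ is $O(\eta^d)$. The second condition in \eqref{plan} also holds for these moves, since $\sum_{y\le y_*}\eta^dy^{3d+o(1)}\le C$.

\emph{(c) The remainder.} Let $x_2$ now be the nearest neighbor of $x_1$, at distance $\delta$. When $k=1$ we have $\chi_{\rm a}=1$, and nothing remains. If a term in (b) is nonzero, all points other than its partner are at distance at least $1/(2y_*)>2s_*$ from $x_1$, so that partner is $x_2$. Hence
\[
\chi_{\rm b}\le\sum_{s\le s_*}\zeta\Big(\frac{x_1-x_2}s\Big),\qquad
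\chi_{\rm a}\le\sum_{s>s_*}\zeta\Big(\frac{x_1-x_2}s\Big),
\]
and $\chi_{\rm a}+\chi_{\rm b}\le1$.

For a power of two $y\in[y_0,y_*)$, let $A_y$ be the set where $\chi_{\rm a}+\chi_{\rm b}<1$ and $\eta y\le\delta<2\eta y$. Define $A_{y_*}$ in the same way, with the condition $\delta\ge s_*$. We claim that
\begin{equation}\label{rem}
\Leb^{\otimes k}(A_y)\le C\eta^dy^{c_1}\qquad\text{for }k\le J(y).
\end{equation}
For $y<y_*$, only the scales $\eta y'$ with $y'\in\{y,2y\}$ are active, and at one of them we must have $G>(y')^{1-\iota}$. By \eqref{G}, this has probability at most $Ck(\eta y)^dy^{-d+\iota d+o(1)}$. For $y=y_*$ there are three possibilities:
\begin{itemize}
\item $\delta<2s_*$ and $G>y_*^{1-\iota}$, which is bounded in the same way;
\item two points lie within $2s_*$ of $x_1$, which has probability at most $Ck^2s_*^{2d}\le C\eta^d$;
\item $\prod_{i\ge2}(|x_1-x_i|/2)<\eta^{1-\iota}$, which by \eqref{G} has probability at most $\eta^{d-\iota d+o(1)}\le C\eta^dy_*^{c_1}$.
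\end{itemize}
This proves \eqref{rem}.

Let $F_*$ be the cardinal function of $x_1$ from Lemma \ref{card}. On the part of $A_y$ where $k\le J(y)$ and $\eta\|F_*\|\le y^{-2c_1}$, supply the missing coverage by atomic moves with parameter $y$ and gain $y^{-2c_1}$. By \eqref{rem}, their total contribution to \eqref{rec}, and to the second integral in \eqref{plan}, is at most
\[
\sum_y\eta^dy^{-c_1+o(1)}\le C\eta^d.
\]

\emph{The uncovered mass.} We bound \eqref{U} for the complete plan. Three cases remain.

First, $\delta<\eta y_0$, which contributes $O(\eta^d)$.

Second, the tuple lies in $A_y$ and $k>J(y)$. By \eqref{J}, this contributes at most $C(\eta y)^dy^{-d-1}$ if $y<y_*$, and at most $C\eta^d$ if $y=y_*$.

Third, $\delta\ge\eta y$ and $\eta\|F_*\|>y^{-2c_1}$. Up to a constant, the sum in \eqref{U} is bounded by the probability of this event when $x_1$ is added to a homogeneous Poisson process on the unit cube. Extend the process to $\mathbb R^d$. With probability at least $c$, independently, no point is added within distance one of $x_1$. So Lemma \ref{card} and Markov's inequality bound the contribution by
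\[
C(\eta y^{2c_1})^{d+c_0}(\eta y)^{-c_0}\le C\eta^dy^{-c_0/2}.
\]
Summing over $y$ gives $U(\lambda)\le C\eta^d$.

\paragraph{Step 6: conclusion.}
For each fixed $\ell\ge\ell_0$, Step 5 shows that
\[
\sup_{\rm regular}W_{\ell+1}\le C\eta^d+\eta^{\iota/3}\sup_{\rm regular}W_\ell.
\]
Thus $W_\ell(\overline\Leb)\le C\eta^d$ at $\ell=\ell_0+\lceil3d/\iota\rceil$, a depth that does not depend on $\eta$. Inequality \eqref{goal} gives the required Hellinger bound.

Finally, convolve every intensity in $x$ with the uniform law on a ball of radius $r$. This preserves admissibility and makes the intensities absolutely continuous. Compare the new experiment with the old one in which the covariates are perturbed independently by the same law, after the responses are drawn. That perturbation cannot increase $\Hel$. The functions $f$ are uniformly Lipschitz and $\varsigma>0$, so the two experiments differ by $o(1)$ in total variation as $r\to0$. A sufficiently small $r$ completes the proof, with $\nu_*$ the convolved version of $\Leb$.\qed

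\begin{thebibliography}{99}
\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 2021.
\bibitem{AL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{AwK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{DMRW} E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
\bibitem{D} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{GH} Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{NeurIPS} 33, 2020. arXiv:2002.06471.
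\bibitem{HL} Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem{KBRW} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 2024.
\bibitem{LN} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem{M} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 1993.
\bibitem{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{W} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
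\end{thebibliography}
\end{document}
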